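\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\hyp}[1]{\textbf{\textit{A#1}}}

\title{A Hybrid Minimum Principle through Nonresonant Zeno Points for Impulsive Hybrid Systems on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hybrid Minimum Principle (HMP) of Taringoo and Caines is extended to optimal trajectories whose transversal switchings and state jumps accumulate at one time, after which the motion continues. The terminal state is free. We assume that the switchings accumulate geometrically and are uniformly regular after a weighted rescaling, that nearby states can be steered to the Zeno manifold at a comparable rate, and that the rescaled variational equation is nonresonant. The main new conclusion is a junction condition at the accumulation time: the tangential part of the adjoint converges to the pullback of its later value, the normal part obeys an explicit growth bound, and the Hamiltonian keeps its value. If the Zeno manifold has codimension two, nonresonance is automatic and the multiplier is normal. Examples in codimension three show that normality can fail and that neither the steering nor the nonresonance hypothesis can be omitted.
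\end{abstract}

\section{Introduction}
Necessary conditions for hybrid optimal control with finitely many switchings are well established, see \cite{Sussmann,GP,SC,DK,PC}. Switchings forced by the position of the state are treated in \cite{HT,BBB}, and a recent geometric account is \cite{CO2}. The main theorem of Taringoo and Caines \cite[Section 4.3]{TC} concerns a terminal cost on a Riemannian manifold and one transversal autonomous switching with a state jump. It provides an adjoint process along which the optimal control minimizes the Hamiltonian. At the switching, the adjoint is pulled back by the jump and corrected by a conormal vector, and the Hamiltonian is continuous.

These principles do not apply to Zeno trajectories, which switch infinitely often in finite time. Clark and Oprea \cite{CO1} exhibit a problem in which Zeno trajectories outperform the computed extremals of the HMP, and they ask for a general framework. Barles, Briani and Tr\'elat \cite[Section 2.5]{BBT} point out that the usual reduction to a classical problem is only formal for countably many switchings. Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} approximate Zeno optima by penalizing the switchings. We know of no earlier principle for general jump maps which connects the adjoint processes on the two sides of an accumulation time.

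In this paper we prove such a principle (Theorem \ref{main}). Suppose that the optimal trajectory reaches a submanifold $\Z=\{y=0\}$ at the accumulation time $t_\infty$, in local coordinates $(y,z)$ with $y_i(t)=O((t_\infty-t)^{w_i})$, and restarts through a map $\zeta_\infty$ defined on $\Z$. Under the hypotheses \hyp{1}--\hyp{4} below (transversality, uniform regularity after rescaling, steering to $\Z$, and nonresonance with an exponent $\gamma\in(0,1]$), a single nontrivial multiplier satisfies the HMP on all arcs and at all switchings, and
\[
p_z(t)=T^*\zeta_\infty\, p(t_\infty)+O\big((t_\infty-t)^{\gamma}\big),\qquad
p_{y_i}(t)=O\big((t_\infty-t)^{\gamma-w_i}\big)
\]
as $t\uparrow t_\infty$. The controls are only measurable, the jumps need not be invertible or of mechanical origin, and the Zeno motion may be unstable. Nonresonance holds when the rescaled variational equation is asymptotically periodic or Lyapunov regular in the sense of Lemma \ref{crit}. It always holds when $\Z$ has codimension two, and then $\gamma=1$ and the cost multiplier equals one. In codimension three, by contrast with \cite{TC}, the cost multiplier can be forced to vanish although the terminal state is free. The theorem includes the known case of finitely many switchings. We do not treat terminal constraints, several accumulation times, or accumulation at a non-geometric rate.

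Several ingredients come from elsewhere. Continuation beyond a Zeno time follows \cite{AZGS}. Weighted rescaling is used for chattering controls in \cite{ZB} and for hybrid stability in \cite{GT}. Nordmark and Piiroinen \cite{NP} carry the variational equation through an accumulation of impacts in uncontrolled mechanical systems. Truncation followed by a limit of multipliers, and its penalized form, come from infinite horizon control \cite{Halkin,AK}. Our criterion for normality is an analogue of the dominating discount condition of \cite{AK,AV}, with the remaining time $t_\infty-t$ as the discount factor. The nonresonance inequality is of the type familiar from the theory of dichotomies \cite{Coppel}.

Section \ref{s2} defines the problem and Section \ref{s3} treats a single arc. Section \ref{s4} states the hypotheses at the Zeno point and the HMP, and Section \ref{s5} contains the examples. The longer proofs are in Appendices \ref{apA}--\ref{apD}.

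\section{Hybrid Systems}\label{s2}
Smooth means $C^\infty$. In coordinates, covectors are row vectors.

\begin{definition}
An impulsive hybrid system consists of the following data.
\begin{itemize}
\item A smooth $n$-dimensional Riemannian manifold $\M$, a finite set of discrete states $q$, and a compact subset $U$ of a Euclidean space.
\item Controlled vector fields $f_q:\M\times U\to T\M$ which, together with all their derivatives in $x$, are continuous on $\M\times U$.
\item A finite set of transitions $e$, each leading from a discrete state to a discrete state. Each has a switching manifold $\Sw_e$, which is an embedded hypersurface, possibly with boundary, and a smooth jump $\zeta_e:\M\to\M$. The manifolds of the transitions leaving $q$ are pairwise disjoint, and their union is denoted by $\Sw^q$.
\item An embedded submanifold $\Z$, called the Zeno manifold, a discrete state $q_\infty$, and a smooth map $\zeta_\infty:\Z\to\M$.
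\end{itemize}
\end{definition}

An \emph{arc} in the discrete state $q$ is a solution of $\dot x=f_q(x,u(t))$ on a nondegenerate compact interval, with $u(\cdot)$ measurable, which does not meet $\Sw^q$ before its final time. It \emph{ends with the transition} $e$ if it ends on $\Sw_e$ transversally. This means that, for some local defining function $m$ of $\Sw_e$, the derivative of $m(x(t))$ has a positive essential lower bound near the final time $t'$. The next arc then starts at $x(t')=\zeta_e(x(t'^-))$ in the new discrete state. A sequence of arcs joined in this way is a \emph{chain}.

\begin{definition}
A trajectory on $[t_0,t_f]$ starts at a given hybrid state $(q_0,x_0)$ and has one of two forms. Either it is a finite chain ending at time $t_f$, or it is an infinite chain with switching times $t_k\uparrow t_\infty<t_f$ and a limit $x(t_\infty^-)\in\Z$, followed by a finite chain which starts at $(q_\infty,\zeta_\infty(x(t_\infty^-)))$ and ends at time $t_f$. In the second case it is called a Zeno trajectory.
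\end{definition}

The Mayer problem is to minimize $h(x(t_f))$ over all trajectories. Here $h:\M\to\R$ is locally Lipschitz, and $\partial h$ denotes its Clarke subdifferential. Smooth running costs are included by adding a state variable. We fix an optimal pair $(x^o,u^o)$ and assume throughout:

\medskip
\noindent\hyp{1}: No arc of $x^o$ meets the closure of the corresponding set $\Sw^q$ before its final time, and the last arc does not meet it at all. Each switching occurs at a non-boundary point of a manifold $\Sw_e$, near which $\Sw^q=\Sw_e$.
\medskip

The Hamiltonians are $H_q(x,p,u)=\langle p,f_q(x,u)\rangle$, $p\in T_x^*\M$.

\section{Perturbations of a Single Arc}\label{s3}
\subsection{Elementary Perturbations and Return Maps}
We adjoin the time to the state and write $X=(x,t)$. Jumps, including $\zeta_\infty$, leave $t$ unchanged. Parametrize an arc of $x^o$ on $[t',t'']$ by $s\in[0,1]$, so that
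\[
dX^o/ds=g(X^o,u^o(s)),\qquad g=(t''-t')(f_q,1).
\]
Let $\zeta$ be the jump at its end, and let $m$ be a defining function of the switching manifold which increases along the arc. For the last arc we put $m=t-t_f$ and $\zeta(x,t)=x$. Denote the linearized flow by $T\Phi^{(s_2,s_1)}$. By transversality, for small $b>0$,
\[
\langle dm,V\rangle>0,\qquad V:=\int_{1-b}^1T\Phi^{(1,s)}g(X^o(s),u^o(s))\,ds .
\]
Fix such a $b$ and a smooth function $\omega$ vanishing at $X^o(0)$. Unless stated otherwise, $\omega=0$.

An \emph{elementary perturbation} of the arc is a field
\[
\Gamma(s,X)=1_I(s)\,g(X,u)\qquad\text{or}\qquad \Gamma(s,X)=-1_I(s)\,g(X,u^o(s)),
\]
where $I\subset(0,1)$ is a compact interval with rational endpoints and $u$ belongs to a fixed countable dense subset of $U$. For finitely many such fields $\Gamma_j$, consider
\begin{equation}\label{pert}
\frac{dX}{ds}=\big(1+\omega(X(0))+\tau 1_{[1-b,1]}(s)\big)\,g(X,u^o(s))+\sum_ja_j\Gamma_j(s,X).
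\end{equation}
The point $X(1)$ depends smoothly on $(X(0),a,\tau)$, and $\partial_\tau m(X(1))=\langle dm,V\rangle$ along $X^o$. Hence the equation $m(X(1))=0$ determines $\tau$ as a smooth function of $(X(0),a)$ near $(X^o(0),0)$. The smooth map
\[
R(X(0),a):=\zeta(X(1))
\]
is the \emph{return map} of the arc. The next lemma relates it to true arcs, which must switch at their first contact with $\Sw^q$.

\begin{lemma}\label{real}
Let $(X,a)$ be sufficiently close to $(X^o(0),0)$, with all $a_j\ge0$, and let $X^\nu\to X$. For large $\nu$ there is an arc starting at $X^\nu$ and ending with the same transition as $X^o$ (for the last arc, at time $t_f$), such that the images under $\zeta$ of the final points converge to $R(X,a)$.
\end{lemma}
\begin{proof}
See Appendix \ref{apA}.
\end{proof}

\subsection{Adjoint Processes and the Hamiltonian}
To a covector $\pi$ at $R(X^o(0),0)$ we associate the adjoint process
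\begin{equation}\label{adj}
\hat p(s)=T^*\Phi^{(1,s)}\big(T^*\zeta\,\pi+\mu\,dm\big),\qquad
\mu=-\frac{\langle T^*\zeta\,\pi,V\rangle}{\langle dm,V\rangle}.
\end{equation}

\begin{lemma}\label{one}
At $(X^o(0),0)$ we have
\begin{equation}\label{der}
\pi\,\partial_{a_j}R=\int_0^1\langle\hat p,\Gamma_j\rangle\,ds,\qquad
\pi\,\partial_XR=\hat p(0)+\Big(\int_0^1\langle\hat p,g(X^o,u^o)\rangle\,ds\Big)d\omega .
\end{equation}
If the first integral is nonnegative for every elementary perturbation, then
\begin{equation}\label{min}
\min_{u\in U}\langle\hat p(s),g(X^o(s),u)\rangle=0\quad\text{for all }s,
\end{equation}
the minimum is attained at $u^o(s)$ for almost all $s$, and $\pi\,\partial_XR=\hat p(0)$.
\end{lemma}
\begin{proof}
A first variation of (\ref{pert}) which preserves $m(X(1))=0$ satisfies $\langle\pi,\delta R\rangle=\langle\hat p(1),\delta X(1)\rangle$. Expand the right side by variation of constants. The coefficient of $\delta\tau$ is $\langle\hat p(1),V\rangle=0$, and the other terms give (\ref{der}).

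Perturbations of the first kind give $\langle\hat p(s),g(X^o(s),u)\rangle\ge0$ for all $s$ and $u$, by continuity. Those of the second kind then force equality at $u=u^o(s)$ almost everywhere. The minimum in (\ref{min}) is continuous in $s$, so it vanishes everywhere.
\end{proof}

\section{The Hybrid Minimum Principle for Zeno Trajectories}\label{s4}
\subsection{Rescaling at the Zeno Point}
Suppose that $x^o$ is a Zeno trajectory, and put $x_\infty=x^o(t_\infty^-)$ and $r_k=t_\infty-t_k$. Arc $k$ is defined on $[t_k,t_{k+1}]$, has the discrete state $q_k$, and ends with the transition $e_k$. Let $\kappa$ be the codimension of $\Z$. Take coordinates $(y,z)\in\R^\kappa\times\R^{n-\kappa}$ near $x_\infty$ with $\Z=\{y=0\}$, and positive integer weights $w_1,\dots,w_\kappa$. Put $D_ry=(r^{w_i}y_i)_i$. A function \emph{has order} $w\in\{0,1,2,\dots\}$ if it is $O\big((\sum_i|y_i|^{1/w_i})^w\big)$ near $x_\infty$, uniformly in $u$. The \emph{$k$th coordinates} are $(\eta,z)$, where $\eta=D_{r_k}^{-1}y$. Each arc is again parametrized by $s\in[0,1]$.

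\medskip
\noindent\hyp{2} (Uniform regularity): There are coordinates and weights as above, smooth functions $m_e$ of some orders $w_e$, constants $b,c\in(0,1)$ and an index $k_*\ge1$ such that the following hold for all $k\ge k_*$, with $q=q_k$ and $e=e_k$.
\begin{itemize}
\item[(a)] $c\le r_{k+1}/r_k\le1-c$.
\item[(b)] The component $f_q^{y_i}$ has order $w_i-1$, the component $\zeta_e^{y_i}$ has order $w_i$, and $\zeta_e^z-z$ has order $1$.
\item[(c)] In the $k$th coordinates put $m_k=r_k^{-w_e}m_e(D_{r_k}\eta,z)$. Along arc $k$ we have $|\eta|\le1/c$. The piece $s\le1-b$ is at distance at least $c$ from $\Sw^q$. On the piece $s\ge1-b$ we have $dm_k/ds\ge c$ almost everywhere, and within distance $c$ of this piece the sets $\Sw^q$, $\Sw_e$ and $\{m_k=0\}$ coincide.
\end{itemize}

\medskip
\noindent\hyp{3} (Steering): There is a constant $C$ with the following property. Let $k\ge k_*$, and let $x\in\zeta_{e_{k-1}}(\Sw_{e_{k-1}})$ be within distance $c$ of $x^o(t_k)$ in the $k$th coordinates. Then some infinite chain starting at $(q_k,x)$ converges in time at most $Cr_k$ to a point of $\Z$ whose $z$-coordinate is within $Cr_k$ of that of $x$.
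\medskip

Only one such chain is required in \hyp{3}. It need not stay near $x^o$ in the rescaled coordinates, follow the same transitions, or depend continuously on $x$. Both hypotheses survive a decrease of $c$ and an increase of $k_*$, and we take $r_{k_*}\le1$. In the computations below, the time is counted among the coordinates $z$.

In the $k$th coordinates the dynamics on arc $k$, and the jump into the $(k+1)$st coordinates, have the form
\begin{equation}\label{scaled}
\eta'=F_k(\eta,z,u),\quad z'=r_kG_k(\eta,z,u),\qquad
(\eta,z)\mapsto\big(\Xi_k(\eta,z),\,z+r_k\Upsilon_k(\eta,z)\big).
\end{equation}
If $\varphi$ is smooth and has order $w$, Taylor's formula in $r$ shows that $r^{-w}\varphi(D_r\eta,z,u)$ extends smoothly in $(r,\eta,z)$ to $r=0$. Hence, by \hyp{2}, the functions $F_k,G_k,\Xi_k,\Upsilon_k,m_k$ and each of their derivatives in $(\eta,z)$ are bounded on the $c$-neighbourhood of arc $k$, uniformly in $k$ and $u$.

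Let $\Phi_k(s_2,s_1)$ be the transition matrix of $\partial_\eta F_k$ along arc $k$, let $n_k=\partial_\eta m_k$ at the final point, and put
\[
v_k=\int_{1-b}^1\Phi_k(1,s)F_k\,ds,\qquad \bar v_k=\int_0^1\Phi_k(1,s)F_k\,ds .
\]
On the final piece, $n_k\Phi_k(1,s)F_k\ge c-O(1-s)-O(r_k)$. Moreover, \hyp{2} remains true for any $b'<b$ with a smaller $c$, because $m_k\le-cb'$ on $[1-b,1-b']$. We may therefore choose $b$ and $k_*$ so that $\inf_kn_kv_k>0$. For a bounded sequence of row vectors $\ell_k$, define the $\kappa\times\kappa$ matrices
\begin{equation}\label{Ak}
A_k=\partial_\eta\Xi_k\Big(I-\frac{v_kn_k}{n_kv_k}\Big)\big(\Phi_k(1,0)+\bar v_k\ell_k\big),
\end{equation}
with $\partial_\eta\Xi_k$ taken at the final point. They are bounded, and they propagate relative errors from one switching to the next. The term with $\ell_k$ lets the control be replayed at a speed that depends on the initial error. The choice $\ell_k=0$ is permitted.

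\medskip
\noindent\hyp{4} (Nonresonance with exponent $\gamma\in(0,1]$): For some such choice of $b$ and $(\ell_k)$ there are $\beta\ge0$ with $\gamma+2\beta\le1$, an index $k_0\ge k_*$ and a constant $C$ such that every finitely supported sequence of row vectors $(P_k)_{k\ge k_0}$ satisfies
\begin{equation}\label{nonres}
\sup_kr_k^{-\gamma}|P_k|\le C\Big(|P_{k_0}|+\sup_kr_k^{-\gamma-\beta}|P_k-P_{k+1}A_k|\Big).
\end{equation}

This property persists when $k_0$ is increased, as one sees by extending a sequence backwards through $P_k=P_{k+1}A_k$. We may thus take $k_0=k_*$.

\subsection{Preliminary Lemmas}
For $k\ge k_*$ let $X_k^o=(\eta_k^o,z_k^o)$ be the initial point of arc $k$. Let $R_k$ be the return map of this arc, formed with the above $b$ and with $\omega=\ell_k(\eta-\eta_k^o)$, and written from the $k$th to the $(k+1)$st coordinates.

\begin{lemma}\label{unif}
Assume \hyp{2}. After an increase of $k_*$ there is $\delta_0>0$ such that, for $k\ge k_*$ and $X=(\eta,z)$ with $|X-X_k^o|<\delta_0$, the point $R_k(X,0)$ is defined and is reached from $X$ by an arc ending with $e_k$, followed by its jump. Its $z$-component is $z+O(r_k)$, and
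\begin{equation}\label{block}
\partial_XR_k(X,0)=\begin{pmatrix}A_k+O(r_k+|X-X_k^o|)&O(1)\\O(r_k)&I+O(r_k)\end{pmatrix}.
\end{equation}
The process (\ref{adj}) associated with $\pi=(P,Q)$ satisfies, in the $k$th coordinates,
\begin{equation}\label{inside}
\hat p(s)=(0,Q)+O(|P|+r_k|Q|).
\end{equation}
All constants are independent of $k$.
\end{lemma}
\begin{proof}
See Appendix \ref{apB}.
\end{proof}

We call $(A_k)$ \emph{regular} if there are orthogonal matrices $O_k$ such that all $O_{k+1}^{-1}A_kO_k$ are upper triangular, and each of the $\kappa$ sequences $(\alpha_k)$ of diagonal entries either vanishes identically or has a finite limit $\lim k^{-1}\sum_{j<k}\log|\alpha_j|$. This is the triangular form of Lyapunov regularity (see \cite{BP}), with zero entries allowed because $A_k$ is singular.

\begin{lemma}\label{crit}
Assume \hyp{2}.
\begin{itemize}
\item[(a)] Hypothesis \hyp{4} holds with $\gamma=1$ if, for some $\lambda<1$ and some $C$,
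\begin{equation}\label{slow}
\|A_{k-1}\cdots A_j\|\le C(r_j/r_k)^\lambda\qquad(k>j\ge k_*).
\end{equation}
\item[(b)] If $\kappa=2$, then (\ref{slow}) holds with $\lambda=0$ for a suitable sequence $(\ell_k)$.
\item[(c)] If $A_k$ and $r_{k+1}/r_k$ converge along each residue class modulo some integer $L$, then \hyp{4} holds for all but finitely many $\gamma\in(0,1]$.
\item[(d)] If $(A_k)$ is regular and $k^{-1}\log r_k$ converges, then \hyp{4} holds for every $\gamma\in(0,1)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{apC}.
\end{proof}

In (c) and (d) there is no restriction on the rate at which relative errors grow.

\subsection{Statement of the Hybrid Minimum Principle}
For $x\in\Sw_e$, let $N_x^\flat$ be the covector which the metric associates with a unit normal to $\Sw_e$ at $x$. At a switching time, and at $t_\infty$, the symbol $p(t)$ denotes the value on the arc that begins there.

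\begin{theorem}\label{main}
Let $(x^o,u^o)$ be optimal and satisfy \hyp{1}. If $x^o$ is a Zeno trajectory, assume also \hyp{2}, \hyp{3}, and \hyp{4} with exponent $\gamma$. Then there are $p_0\ge0$, $H^o\in\R$ and $p(t)\in T^*_{x^o(t)}\M$, absolutely continuous on each arc, with $(p_0,p(\cdot))\ne0$, such that the following hold.
\begin{itemize}
\item[(i)] On each arc, $(x^o,p)$ is an integral curve of the Hamiltonian vector field of $H_q(\cdot,\cdot,u^o(t))$, and
\[
\min_{u\in U}H_q(x^o(t),p(t),u)=H^o .
\]
The minimum is attained at $u^o(t)$ for almost every $t$. The constant $H^o$ is the same on all arcs, before and after $t_\infty$.
\item[(ii)] At each switching time $t$, with transition $e$, there is $\mu\in\R$ such that
\[
p(t^-)=T^*\zeta_e\,p(t)+\mu N^\flat_{x^o(t^-)} .
\]
\item[(iii)] $p(t_f)\in p_0\,\partial h(x^o(t_f))$.
\item[(iv)] In the Zeno case, as $t\uparrow t_\infty$,
\[
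p_z(t)=T^*\zeta_\infty\,p(t_\infty)+O\big((t_\infty-t)^\gamma\big),\qquad
p_{y_i}(t)=O\big((t_\infty-t)^{\gamma-w_i}\big).
\]
\end{itemize}
If there are finitely many switchings, one can take $p_0=1$. In the Zeno case, if (\ref{slow}) holds, and in particular if $\kappa=2$, then \hyp{4} need not be assumed, one can take $p_0=1$ and $\gamma=1$, and $p(\cdot)$ is then uniquely determined by $p(t_f)$.
\end{theorem}
\begin{proof}
We truncate the trajectory after $K$ switchings, penalize the rescaled deviations from it, and use \hyp{4} to pass to the limit in the resulting multipliers. The details are in Appendix \ref{apD}.
\end{proof}

For one switching and $h\in C^1$, (i)--(iii) are the conclusions of \cite{TC}; the controllability hypothesis made there is not needed. The proof also applies when the sequence of transitions is prescribed, as in \cite{TC}, provided that the chains in \hyp{3} respect that sequence.

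\section{Examples}\label{s5}
\subsection{Codimension Two}
Consider two tanks with levels $y_1,y_2$, coupled to arbitrary controlled variables $z$. In the discrete state $i\in\{1,2\}$, with $j$ the other index, let
\[
\dot y_i=\alpha_i(x,u)>0,\qquad \dot y_j=-\tilde\alpha_i(x,u)<0 .
\]
On $\{y_j=0,\ y_i>0\}$ the system passes to the state $j$. The jump multiplies $y_i$ by a smooth factor $\rho_i(x)>0$ and changes $z$ by $O(|y|)$. Suppose that $\prod_i\rho_i\max_u(\alpha_i/\tilde\alpha_i)<1$ at $x_\infty$.

Let $v$ be the nonzero level just after a switching near $x_\infty$. For every control, the duration of the next arc and the next nonzero level are comparable with $v$, and $z$ changes by $O(v)$. Two arcs reduce $v$ by at least a fixed factor. Hence $r_k$ is comparable with the level at $t_k$, and \hyp{2} and \hyp{3} hold with $w=(1,1)$, $m_e=-y_j$ and $b=1/2$. Every optimal trajectory with this Zeno point which satisfies \hyp{1} therefore has a bounded adjoint process with $p_0=1$, however irregular its control.

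With larger weights the adjoint can be unbounded. For the uncontrolled bouncing ball take $\dot y_1=y_2$, $\dot y_2=-1$, $\dot z=1$, with the jump $y_2\mapsto-\rho y_2$ on $\{y_1=0,\ y_2<0\}$, where $0<\rho<1$. Let the state remain at rest after $t_\infty$, and let $h=z$. The hypotheses hold with $w=(2,1)$, and before $t_\infty$ the unique normal adjoint is
\[
p=d\Big(z+y_2+\frac{1+\rho}{1-\rho}\sqrt{y_2^2+2y_1}\Big).
\]
Thus $p_{y_1}$ is comparable with $(t_\infty-t)^{-1}$, and the bound in (iv) is attained.

\subsection{Codimension Three}
Let $x=(y_1,y_2,y_3,z_1,z_2)\in\R^5$, $\Z=\{y=0\}$, $U=[0,1]$, $[t_0,t_f]=[0,4]$, $x_0=(1,0,1,0,0)$ and $h=z_2-z_1$. The discrete states are $q_0=0$, $1$, $2$ and $q_\infty$. In the states $0,1,2$ we have $\dot y_3=-1$, and in the state $0$ also $\dot z_1=u$. All other velocities vanish. The state $q_\infty$ has no transitions, and $\zeta_\infty$ is the inclusion. Fix $l\in\{1,2\}$ and a sequence $(\Lambda_j)_{j\ge0}$ taking finitely many positive values. All switching manifolds lie in $\{y_3=0\}$.
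\begin{itemize}
\item The transition $0\to1$ occurs on the whole hyperplane and resets $y_3$ to $y_1$.
\item For each value $\Lambda$ of the sequence, a transition $1\to1$ occurs where $|y_2|<y_1$ and $2^jy_1\in(3/4,5/4)$ for some $j$ with $\Lambda_j=\Lambda$. Its jump is $y\mapsto\frac12(y_1,\ \Lambda y_2+z_1^ly_1,\ y_1)$.
\item The \emph{exit} $1\to2$ occurs where $|y_2|\ge y_1>0$. It adds $64y_1$ to $z_2$ and maps $y$ to $\frac12(y_1,0,y_1)$.
\item The transition $2\to2$ occurs on the whole hyperplane and maps $y$ to $\frac12(y_1,0,y_1)$.
\end{itemize}
Let $x^o$ be the trajectory with $u\equiv0$. It has $t_\infty=3$ and $r_{k+1}=r_k/2$, and its rescaled arcs for $w=(1,1,1)$ are $\eta(s)=\frac12(1,0,1-s)$. So \hyp{1} and \hyp{2} hold. Every nearby chain halves $y_1$ at each switching and exits at most once, which gives \hyp{3}. With $\ell_k=0$, the matrix $A_{j+1}$ maps $(\eta_1,\eta_2,\eta_3)$ to $(\eta_1,\Lambda_j\eta_2,\eta_1)$. For constant $\Lambda_j$, Lemma \ref{crit}(c) therefore gives \hyp{4} for all but finitely many $\gamma$.

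By a \emph{multiplier} we mean a nontrivial pair $(p_0,p)$ which satisfies (i)--(iv) with some exponent $\gamma>0$.

\begin{proposition}\label{sharp}
\begin{itemize}
\item[(a)] Let $l=1$ and $\Lambda_j\equiv\Lambda$. Then $x^o$ is optimal if and only if $\Lambda\ge2$, and it has a multiplier with exponent $\gamma$ if and only if $\Lambda\ge2^\gamma$.
\item[(b)] If $l=2$ and $\Lambda_j\equiv4$, then $x^o$ is optimal and every multiplier has $p_0=0$.
\item[(c)] Let $l=1$, and let $(\Lambda_j)$ consist, for $i=0,1,2,\dots$ in turn, of $2^i$ terms $64$ followed by $2^i$ terms $1/64$. Then $x^o$ is optimal and has no multiplier.
\item[(d)] Let $l=1$ and $\Lambda_j\equiv1$, and let the exit add $1$ to $z_2$ instead of $64y_1$. Then $x^o$ is optimal and has no multiplier.
\end{itemize}
\end{proposition}

By (a), Theorem \ref{main} rejects exactly the non-optimal members of that family, and no exponent larger than one is possible in general. By (b), normality can fail under \hyp{1}--\hyp{4}. By (c) and (d) respectively, neither \hyp{4} nor \hyp{3} can be omitted.

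\begin{proof}
Number the arcs after $t=1$ by $j=0,1,\dots$, so that $y_1=2^{-j}$ on arc $j$. Put $a=z_1(1)\in[0,1]$ and $\Pi_j=\Lambda_0\cdots\Lambda_{j-1}$. Before the exit we have $y_2/y_1=a^ls_j$, where $s_0=0$ and $s_{j+1}=\Lambda_js_j+1$. The exit ends the first arc $j$ with $a^ls_j\ge1$, and the cost is then $64\cdot2^{-j}-a$. Without an exit the cost is $-a$.

Put $S_j=\max_{i<j}s_i$, and suppose that
\begin{equation}\label{opt}
S_j^{1/l}\ge2^j/64\qquad(j\ge2).
\end{equation}
Then every $a>0$ leads to an exit, with $j=1$ or $a<S_j^{-1/l}\le64\cdot2^{-j}$. Hence $x^o$ is optimal. For constant $\Lambda\ge2^l$, (\ref{opt}) follows from $S_j\ge\Lambda^{j-2}$. In case (c) we have $s_j\ge\Pi_j/64$ for $j\ge1$, and $\Pi_j=64^{2^i}$ at $j=3\cdot2^i-2$. For $3\cdot2^i-2<j\le6\cdot2^i-2$ this gives $S_j\ge2^{6\cdot2^i}/64$, and (\ref{opt}) again holds. In case (d) we have $s_j=j$, so every $a>0$ costs $1-a\ge0$. If $l=1$ and $\Lambda_j\equiv\Lambda<2$, then $S_j=o(2^j)$. The choice $a=1/(2S_j)$ then costs at most $64\cdot2^{-j}-a$, which is negative for large $j$.

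Now consider a multiplier. The last arc gives $H^o=0$. The adjoint is constant on each arc, and $p_{y_3}=0$ before $t_\infty$. By (ii), $2^{-j}p_{y_1}$ is independent of $j$, so it vanishes by (iv). Also by (ii), $P_j:=2^{-j}p_{y_2}$ satisfies $P_j=\Lambda_jP_{j+1}$, and $p_{z_2}$ is constant. The component $p_{z_1}$ decreases by $P_{j+1}$ at the end of arc $j$ if $l=1$, and it is constant if $l=2$. By (iii) and (iv), $p_z\to p_0(-1,1)$. Thus the multiplier is a linear function of $(p_0,P_0)$. The minimum condition in the state $0$ says that $p_{z_1}\ge0$ there. Altogether, (i)--(iv) reduce to
\[
P_0/\Pi_j=O(2^{-\gamma j}),\qquad\text{and}\qquad
\sum_{j\ge1}P_0/\Pi_j\ge p_0\ \ (l=1),\qquad p_0=0\ \ (l=2).
\]
Nontriviality forces $P_0\ne0$. This proves (a) and (b). It also proves (c) and (d), since there $\Pi_j=1$ for infinitely many $j$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{real}}\label{apA}
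For the last arc, count $\{t=t_f\}$ as part of the switching set. By \hyp{1}, the switching set equals $\{m=0\}$ in a neighbourhood $\mathcal O$ of $X^o(1)$. Choose $s_*<1$ to the right of the intervals of all the $\Gamma_j$, such that $X^o([s_*,1])\subset\mathcal O$ and $\langle dm,g(X^o,u^o)\rangle\ge c_0>0$ almost everywhere on $[s_*,1]$. Let $u^*$ be a cluster point, as $s\uparrow1$, of values $u^o(s)$ for which this inequality holds. Then $\langle dm,g(X^o(1),u^*)\rangle\ge c_0$. Extend (\ref{pert}) to a short interval $[1,s^*]$ by $X'=g(X,u^*)$.

Let $(X,a)$ be close to $(X^o(0),0)$. The corresponding solution avoids the closure of the switching set on $[0,s_*]$. On $[s_*,s^*]$ it stays in $\mathcal O$ and satisfies $dm/ds\ge c_0/4$, with $m=0$ at $s=1$. Freeze the numbers $\omega(X)$, $\tau$ and $a$. The right side of (\ref{pert}) is a combination of finitely many admissible fields, with nonnegative measurable coefficients whose sum lies in $[1/2,2]$. After a bi-Lipschitz change of parameter it is a convex combination.

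By the chattering theorem \cite{Gam}, a solution of such a convexified equation is a uniform limit of solutions generated by ordinary controls. By Gronwall's inequality these may be started at $X^\nu$. Use them up to $s_*$, and continue them on $[s_*,s^*]$ by the extended equation, which there is only a time change of the control system. The convergence is uniform on $[0,s^*]$. Hence, for large $\nu$, the approximations first meet the switching set in $\mathcal O$, transversally, at parameters $s^\nu\to1$. Their final points converge to $X(1)$, and the lemma follows.

\section{Proof of Lemma \ref{unif}}\label{apB}
Put $a=0$ in (\ref{pert}). By the uniform bounds following (\ref{scaled}), the solution exists for $(X,\tau)$ in a neighbourhood of $(X_k^o,0)$ of fixed size, and its first and second derivatives in $(X,\tau)$ are uniformly bounded. Its $z$-component is $z$ plus $r_k$ times a function that is uniformly bounded in $C^1$. Along $X^o$, Gronwall's inequality gives
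\begin{equation}\label{flow}
T\Phi^{(1,s)}=\begin{pmatrix}\Phi_k(1,s)+O(r_k)&O(1)\\O(r_k)&I+O(r_k)\end{pmatrix},\qquad V=(v_k,0)+O(r_k).
\end{equation}
Thus $\langle dm_k,V\rangle=n_kv_k+O(r_k)$ is bounded below for large $k$. The implicit function theorem defines $\tau(X)$ on a ball of fixed radius $\delta_0$, with uniform $C^2$ bounds.

The resulting solution stays within $O(\delta_0)$ of $X^o(s)$, and its speed factor is $1+O(\delta_0)$. For small $\delta_0$, \hyp{2}(c) shows that it avoids $\Sw^{q_k}$ on $[0,1-b]$, and that $dm_k/ds\ge c/4$ on $[1-b,1]$. It therefore first meets $\Sw^{q_k}$ at $s=1$, transversally and on $\Sw_{e_k}$. After a time change it is an arc of the system.

Composition with the jump in (\ref{scaled}) gives the assertion on the $z$-component and all blocks of (\ref{block}) except the upper left one. At $X_k^o$, an initial variation $(\delta\eta,0)$ produces
\[
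\delta X(1)=\big((\Phi_k(1,0)+\bar v_k\ell_k)\delta\eta,\,0\big)+V\delta\tau+O(r_k|\delta\eta|),
\]
where $\delta\tau$ is determined by $\langle dm_k,\delta X(1)\rangle=0$. So this block is $A_k+O(r_k)$ at $X_k^o$, and the $C^2$ bound gives (\ref{block}).

Finally, $T^*\zeta\,\pi=(0,Q)+O(|P|+r_k|Q|)$ by (\ref{scaled}). The $z$-component of $V$ is $O(r_k)$, so $\mu=O(|P|+r_k|Q|)$ in (\ref{adj}). Now (\ref{flow}) gives (\ref{inside}).

\section{Proof of Lemma \ref{crit}}\label{apC}
Put $d_k=P_k-P_{k+1}A_k$, $\bar d=\sup_kr_k^{-\gamma-\beta}|d_k|$ and $A_{k,j}=A_{k-1}\cdots A_j$, with $A_{j,j}=I$. By \hyp{2}(a), for each $\sigma>0$,
\begin{equation}\label{geo}
\sum_{k\ge j}r_k^\sigma\le C_\sigma r_j^\sigma,\qquad \sum_{k_*\le k<j}r_k^{-\sigma}\le C_\sigma r_j^{-\sigma}.
\end{equation}

(a) Take $\beta=0$. Since $P_j=\sum_{k\ge j}d_kA_{k,j}$, we have $|P_j|\le C\bar d\,r_j^\lambda\sum_{k\ge j}r_k^{1-\lambda}\le C\bar d\,r_j$.

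(b) Put $E(\eta)=(w_i\eta_i)_i$ and $E_k=E(\eta_k^o)$. For large $k$ the transition $e_k$ recurs infinitely often, so $x_\infty$ lies in the closure of $\Sw_{e_k}$. By \hyp{2}(c), $x^o(t_k)$ is then at distance at least $c$ from $x_\infty$ in the $k$th coordinates. The $z$-coordinates converge, so $|E_k|$ is bounded below, as well as above, for large $k$. For these $k$ take $\ell_k=E_k^T/|E_k|^2$.

If $\varphi$ has order $w$ and $\varphi^r=r^{-w}\varphi(D_r\eta,z,u)$, then
\[
\partial_\eta\varphi^r\,E(\eta)=w\varphi^r+r\partial_r\varphi^r=w\varphi^r+O(r).
\]
Applied to $F_k$, this shows that $\theta(s)=E(\eta(s))$ satisfies $\theta'=\partial_\eta F_k\,\theta+F_k+O(r_k)$ along arc $k$. Hence $(\Phi_k(1,0)+\bar v_k\ell_k)E_k=\theta(1)+O(r_k)$. Applied to $m_k$ and $\Xi_k$, it gives $n_k\theta(1)=O(r_k)$ and $\partial_\eta\Xi_k\,\theta(1)=E_{k+1}+O(r_k)$. Therefore
\[
A_kE_k=E_{k+1}+O(r_k).
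\]
When $\kappa=2$, the middle factor of (\ref{Ak}) has rank one. For large $k$ it follows that $A_k=(A_kE_k)c_k$, with bounded row vectors $c_k$ satisfying $c_kE_k=1$. Thus
\[
A_{k,j}=(A_{k-1}E_{k-1})\Big(\prod_{i=j}^{k-2}c_{i+1}A_iE_i\Big)c_j .
\]
Each scalar factor is $1+O(r_i)$ and $\sum r_i<\infty$, so the matrices $A_{k,j}$ are bounded. The finitely many earlier indices only change the constant.

(c) Take $\beta=0$ and $k_0$ a multiple of $L$, and let $Y_i=r_k^{-\gamma}P_k$ at $k=k_0+iL$. Then $Y_i=Y_{i+1}B_i+O(\bar d)$, where $B_i=(r_{k+L}/r_k)^\gamma A_{k+L,k}$. These matrices converge to $B=\vartheta^\gamma A$, where $\vartheta\in(0,1)$ and $A$ do not depend on $\gamma$. For all but finitely many $\gamma$, $B$ has no eigenvalue of modulus one. For such $B$ and finitely supported $(Y_i)$,
\[
\sup_i|Y_i|\le C_B\big(|Y_0|+\sup_i|Y_i-Y_{i+1}B|\big).
\]
To see this, sum backwards from infinity on the spectral subspace of the eigenvalues inside the unit circle, and forwards from $Y_0$ on the complementary one. Choose $k_0$ so large that $C_B\|B_i-B\|\le1/2$ for all $i$. Then $\sup|Y_i|\le C(|Y_0|+\bar d)$. The remaining indices are reached by fewer than $L$ backward steps, and (\ref{nonres}) follows.

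(d) We may suppose that the $A_k$ are upper triangular. Consider first a scalar recursion $P_k=\alpha_kP_{k+1}+d_k$ with $|d_k|\le Dr_k^\sigma$, where $(\alpha_k)$ is a nonzero diagonal sequence. Put $\Pi_k=\alpha_{k_0}\cdots\alpha_{k-1}$. There is $\chi\in\R$ such that, for each $\epsilon>0$,
\[
C_\epsilon^{-1}r_k^{-\chi+\epsilon}\le|\Pi_k|\le C_\epsilon r_k^{-\chi-\epsilon}.
\]
Moreover,
\[
\Pi_jP_j=\sum_{k\ge j}\Pi_kd_k=P_{k_0}-\sum_{k_0\le k<j}\Pi_kd_k .
\]
Use the first expression if $\sigma>\chi+\epsilon$ and the second if $\sigma<\chi+\epsilon$. In both cases (\ref{geo}) gives
\[
|P_j|\le C(|P_{k_0}|+D)\,r_j^{\sigma-2\epsilon}.
\]
For a zero diagonal sequence this estimate is trivial.

Now put $\beta=2\kappa\epsilon$. The equation for the $i$th component of $P_k$ is such a scalar recursion, whose forcing consists of a component of $d_k$ and bounded multiples of the first $i-1$ components of $P_{k+1}$. Apply the scalar estimate for $i=1,\dots,\kappa$ with $\sigma=\gamma+\beta-2(i-1)\epsilon$. For all sufficiently small $\epsilon$, the equality $\sigma=\chi+\epsilon$ never occurs and $\gamma+2\beta\le1$. The last exponent obtained is $\gamma$, which proves (\ref{nonres}).

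\section{Proof of Theorem \ref{main}}\label{apD}
We use two standard facts \cite[Chapter 2]{Clarke}. First, $\partial h$ is locally bounded and has a closed graph. Second, if $Y$ and $\varphi$ are $C^1$ and $a$ is a local minimizer of $h\circ Y+\varphi$ on $[0,\infty)^J$, then some $\xi\in\partial h(Y(a))$ satisfies
\begin{equation}\label{fermat}
\xi\,\partial_{a_j}Y+\partial_{a_j}\varphi\ge0\qquad(1\le j\le J).
\end{equation}
Enumerate the elementary perturbations of all arcs as $\Gamma_1,\Gamma_2,\dots$. For a given $J$, the return map of each arc is formed with those of $\Gamma_1,\dots,\Gamma_J$ which belong to it. The derivatives of the return maps along $x^o$ do not depend on $J$.

\medskip
\textit{Step 1: Finitely many switchings.} Composing the return maps gives a smooth terminal state $Y(a)$. By Lemma \ref{real} and optimality, $h(Y(a))\ge h(Y(0))$ for small $a\ge0$. The sets of $\xi\in\partial h(x^o(t_f))$ which satisfy (\ref{fermat}) with $\varphi=0$ are nonempty, compact and decreasing in $J$, so they have a common element $\xi$. Starting with $\pi=\xi$, apply Lemma \ref{one} backwards from arc to arc, and write $\hat p=(p,p_t)$. The component $p_t$ is constant, because the dynamics, the jumps and the switching manifolds are time invariant. With $H^o=-p_t$, (\ref{adj}) and (\ref{min}) give (i)--(iii) with $p_0=1$.

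\medskip
\textit{Step 2: Truncation.} From now on $x^o$ is a Zeno trajectory. Let $z_\infty$ be the $z$-coordinate of $(x_\infty,t_\infty)$, and let $Y(z,a)$ be the composition of $\zeta_\infty$ with the return maps of the arcs after $t_\infty$. Put $h^o=h(Y(z_\infty,0))$. On a neighbourhood of $(z_\infty,0)$, which may depend on $J$, Lemma \ref{real} applies to these arcs, and $\partial_zY$ and the Lipschitz constant of $h$ have bounds independent of $J$.

Let $0<\delta<\min(\delta_0,c)$; its value is fixed in Step 4, independently of $J$. Let $R_k$ denote the return map of arc $k$ for all $k\ge0$, and define
\[
X_0(a)=(x_0,t_0),\qquad X_{k+1}(a)=R_k(X_k(a),a).
\]
For $k\ge k_*$ write $X_k(a)=(\eta_k(a),z_k(a))$ and $\Delta_k(a)=X_k(a)-X_k^o$ in the $k$th coordinates. Choose $k_J>k_*$ so that no arc $k\ge k_J$ carries one of $\Gamma_1,\dots,\Gamma_J$. Choose $\epsilon>0$ so that Lemma \ref{real} applies on the arcs $k<k_J$ for all $a\in[0,\epsilon]^J$. For $K\ge k_J$ put
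\[
\Omega_K=\{a\in[0,\epsilon]^J:\ |\Delta_k(a)|\le\delta r_k^\beta\ \text{ for }k_*\le k\le K\}.
\]
By Lemma \ref{unif}, each of these inequalities ensures that the next point is defined. So $\Omega_K$ is compact, and it contains $0$. By the same lemma and (\ref{geo}),
\begin{equation}\label{tail}
|z_K(a)-z_k(a)|\le Cr_k\qquad(a\in\Omega_K,\ k_J\le k\le K).
\end{equation}
Taking $k_J$ large and then $\epsilon$ small, we can therefore keep $z_K(a)$, and all points within $O(r_K)$ of it, in the neighbourhood of $z_\infty$ chosen above.

We claim that, for a constant $C_1>0$ independent of $J$, $K$ and $\delta$,
\begin{equation}\label{almost}
h(Y(z_K(a),a))\ge h^o-C_1r_K\quad(a\in\Omega_K),\qquad h(Y(z_K(0),0))\le h^o+C_1r_K .
\end{equation}
The second inequality holds because $|z_K^o-z_\infty|\le Cr_K$. For the first, Lemmas \ref{real} and \ref{unif} provide chains from $(q_0,x_0)$ whose states $X_K^\nu$ after $K$ switchings converge to $X_K(a)$. By \hyp{3}, for large $\nu$ each can be continued to an infinite chain whose limit $z^\nu$, time included, is within $Cr_K$ of the $z$-component of $X_K^\nu$. By Lemma \ref{real}, $Y(z^\nu,a)$ is a limit of terminal states of Zeno trajectories. Hence $h(Y(z^\nu,a))\ge h^o$, and the Lipschitz bound gives (\ref{almost}).

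\medskip
\textit{Step 3: Penalization.} Let $a^K$ minimize, on $\Omega_K$, the function
\[
\Psi_K(a)=h(Y(z_K(a),a))+|a|^2+3C_1r_K\sum_{k=k_*}^K\frac{|\Delta_k(a)|^2}{\delta^2r_k^{2\beta}} .
\]
Since $\Psi_K(a^K)\le\Psi_K(0)$, (\ref{almost}) shows that the two penalty terms at $a^K$ add up to at most $2C_1r_K$. Thus $a^K\to0$, and $|\Delta_k(a^K)|<\delta r_k^\beta$ for $k_*\le k\le K$. For large $K$, $a^K$ is therefore a local minimizer of $\Psi_K$ on $[0,\infty)^J$. Let $\xi^K$ be given by (\ref{fermat}). With all quantities evaluated at $a^K$, define
\[
\pi_K=(0,\xi^K\partial_zY)+\sigma_K,\qquad \pi_k=\pi_{k+1}\partial_XR_k+\sigma_k\quad(0\le k<K),
\]
where $\sigma_k=6C_1r_K\delta^{-2}r_k^{-2\beta}\Delta_k^T$ for $k\ge k_*$, and $\sigma_k=0$ otherwise. By the chain rule, (\ref{fermat}) reads
\begin{equation}\label{kkt}
\pi_{k+1}\partial_{a_j}R_k+2a_j^K\ge0\qquad\text{or}\qquad \xi^K\partial_{a_j}Y+2a_j^K\ge0,
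\end{equation}
according as $\Gamma_j$ belongs to arc $k$ or to an arc after $t_\infty$. Since $r_K\le r_k\le1$ and $\gamma+2\beta\le1$,
\begin{equation}\label{source}
|\sigma_k|\le6C_1\delta^{-1}r_Kr_k^{-\beta}\le6C_1\delta^{-1}r_k^{\gamma+\beta}.
\end{equation}

\medskip
\textit{Step 4: A uniform estimate.} Write $\pi_k=(P_k,Q_k)$ for $k_*\le k\le K$, and put $P_k=0$ for $k>K$. For an index $k_1>k_*$ to be chosen, and $K>k_1$, put
\[
\|P\|=\max_kr_k^{-\gamma}|P_k|,\qquad \|Q\|=\max_k|Q_k|,\qquad
W=\|P\|+\|Q\|,\qquad \Theta=1+\max_{k_*\le k\le k_1}|\pi_k| .
\]
Below, $C$ is independent of $J,K,\delta,k_1$, while $C'$ may depend on $\delta$ and $k_1$ but not on $J$ or $K$.

For $k\ge k_J$, the matrix $\partial_XR_k$ has the form (\ref{block}), with the error $O(r_k+\delta r_k^\beta)$ in its upper left block. For the finitely many $k$ with $k_*\le k<k_J$, it converges to $\partial_XR_k(X_k^o,0)$ as $K\to\infty$, so the same is true once $K$ is large. Together with (\ref{source}) and $r_k^{1-\beta}\le r_k^\gamma$, this gives
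\begin{equation}\label{estP}
r_k^{-\gamma-\beta}|P_k-P_{k+1}A_k|\le C\big((\delta+r_k^\gamma)\,r_k^{-\gamma}|P_{k+1}|+\|Q\|+\delta^{-1}\big).
\end{equation}
It also gives $|Q_k-Q_{k+1}|\le C(|P_{k+1}|+r_k|Q_{k+1}|)+|\sigma_k|$ for $k<K$. Summing by (\ref{geo}), we obtain
\begin{equation}\label{estQ}
|Q_k-\xi^K\partial_zY|\le Cr_k^\gamma(W+\delta^{-1}).
\end{equation}
Using (\ref{estQ}) for $k\ge k_1$, and $|Q_k|\le\Theta$ for $k<k_1$, we find
\[
\|Q\|\le C'\Theta+Cr_{k_1}^\gamma W .
\]
In (\ref{estP}), the factor $r_k^{-\gamma}|P_{k+1}|$ is at most $C'\Theta$ for $k<k_1$, and it is always at most $W$. Hypothesis \hyp{4}, with $k_0=k_*$, therefore yields
\[
\|P\|\le C'\Theta+C(\delta+r_{k_1}^\gamma)W+C\|Q\| .
\]
Hence $W\le C'\Theta+C(\delta+r_{k_1}^\gamma)W$. Fix $\delta$ and $k_1$ so that the last coefficient is at most $1/2$. Then $W\le C'\Theta$ for all large $K$.

\medskip
\textit{Step 5: Passage to the limit.} Divide the $\pi_k$ by $\Theta$, put $p_0=1/\Theta$, and let $K\to\infty$. For each fixed $k$ we have $X_k(a^K)\to X_k^o$, and $\sigma_k\to0$ by (\ref{source}). By (\ref{tail}), $z_K(a^K)\to z_\infty$. Along a diagonal subsequence we obtain $p_0\ge0$, $\xi\in\partial h(x^o(t_f))$ and covectors $\pi_k$, $k\ge0$, such that
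\begin{gather}
p_0+\max_{k_*\le k\le k_1}|\pi_k|=1,\qquad \pi_k=\pi_{k+1}\partial_XR_k(X_k^o,0),\label{lim1}\\
|P_k|+|Q_k-p_0\,\xi\,\partial_zY(z_\infty,0)|\le C'r_k^\gamma\qquad(k\ge k_*).\label{lim2}
\end{gather}
By (\ref{kkt}), for each $j\le J$ the corresponding inequality $\pi_{k+1}\partial_{a_j}R_k\ge0$ or $\xi\,\partial_{a_j}Y\ge0$ holds along $x^o$. Since $k_1$ and $C'$ do not depend on $J$, a second diagonal extraction, as $J\to\infty$, gives a single family with these properties for every $j$.

\medskip
\textit{Step 6: The adjoint process.} On arc $k$ define $\hat p=(p,p_t)$ by (\ref{adj}) with $\pi=\pi_{k+1}$. After $t_\infty$ define it backwards from $\pi=p_0\xi$, as in Step 1. Lemma \ref{one} gives (\ref{min}) on every arc, as well as
\[
\hat p(t_k)=\pi_k,\qquad p_0\,\xi\,\partial_zY(z_\infty,0)=\big(T^*\zeta_\infty\,p(t_\infty),\,p_t(t_\infty)\big).
\]
Conditions (ii) and (iii) now follow from (\ref{adj}). The component $p_t$ is constant before $t_\infty$ and constant after it. The two constants agree by the time component of (\ref{lim2}), so (i) holds with $H^o=-p_t$.

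By (\ref{inside}) and (\ref{lim2}), on arc $k$ and in the $k$th coordinates,
\[
\hat p=\big(0,\ p_0\,\xi\,\partial_zY(z_\infty,0)\big)+O(r_k^\gamma).
\]
The $\eta_i$-component of $\hat p$ is $r_k^{w_i}p_{y_i}$, and $cr_k\le t_\infty-t\le r_k$ on this arc. This proves (iv). If $p_0$ and $p(\cdot)$ both vanished, then $H^o=0$ and all $\pi_k$ would vanish, contrary to (\ref{lim1}).

\medskip
\textit{Step 7: Normality and uniqueness.} Assume (\ref{slow}), which by Lemma \ref{crit}(b) covers the case $\kappa=2$. By Lemma \ref{crit}(a), the preceding steps apply with $\gamma=1$. Let $\hat p=(p,-H^o)$ come either from a multiplier with $p_0=0$ or from the difference of two multipliers with the same value $p(t_f)$. It suffices to show that $\hat p=0$.

On each arc, $\langle\hat p,g(X^o,u^o)\rangle=0$ almost everywhere. Hence $\langle\hat p(1),V\rangle=0$, so $\hat p$ has the form (\ref{adj}). By (\ref{der}), its values at the initial points of consecutive arcs are related by $\partial_XR$. Since $p(t_f)=0$, it follows that $\hat p=0$ after $t_\infty$. By (iv), the covectors $\pi_k=\hat p(t_k)=(P_k,Q_k)$ then satisfy $|\pi_k|=O(r_k)$.

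Put $\rho_j=\sup_{k\ge j}|\pi_k|$. By (\ref{block}), $d_k=P_k-P_{k+1}A_k$ satisfies $|d_k|\le Cr_k|\pi_{k+1}|$, and
\[
P_j=P_KA_{K,j}+\sum_{k=j}^{K-1}d_kA_{k,j}.
\]
By (\ref{slow}), the first term is $O(r_j^\lambda r_K^{1-\lambda})$ and tends to zero as $K\to\infty$. Thus $|P_j|\le Cr_j\rho_j$. Since $Q_k\to0$,
\[
|Q_j|\le C\sum_{k\ge j}\big(|P_{k+1}|+r_k|Q_{k+1}|\big)\le Cr_j\rho_j .
\]
Therefore $\rho_j\le Cr_j\rho_j$, and $\rho_j=0$ for large $j$. The backward recursion gives $\hat p=0$ on all arcs. This completes the proof.

\end{document}
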